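# An Exact Cooling Criterion for Optimal Bayesian Design by Inhomogeneous Markov Chain Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Müller, Sansó and De Iorio (2004) maximizes expected utility by running a Markov chain on designs and average log utilities, with a growing number $J$ of simulated experiments per iteration. Their convergence theorem gives a sufficient logarithmic bound on $J$ and assumes that the chain has finitely many states. We give a necessary and sufficient condition for convergence from every starting point, without rounding the log utilities. The design space is finite, the proposal is symmetric and irreducible, and the utilities are nonconstant and bounded away from zero and infinity. The criterion applies to every nondecreasing unbounded schedule when the expected utilities are distinct. With ties it applies to regular schedules, which include the logarithmic ones.

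The criterion requires finitely many series to diverge. One has a closed form. The terms of the others are capacities, and we evaluate the relevant ones up to polynomial factors by a minimax calculation on a finite network. This yields the critical cooling constant for local proposals. Examples show that the criterion need not have Hajek's classical form, and that with ties a logarithmic bound alone does not ensure a uniform limit.

KEY WORDS: Capacity; Cooling schedule; Expected utility maximization; Pseudo-marginal algorithm; Simulated annealing.

## 1 INTRODUCTION

We determine which cooling schedules make a widely used optimal design algorithm converge. A decision maker wishes to maximize $U(d)=\int u(d,\theta,y)\,\mathrm dp_d(\theta,y)$ and can simulate the utility $u$, but cannot evaluate the integral. Müller (1999) and Müller et al. (2004) attach $J$ simulated experiments to each design, so that the stationary distribution of a Metropolis–Hastings chain has marginal proportional to $U(d)^J$. They then let $J=J_n$ increase. Doucet et al. (2002) and Gaetan and Yao (2003) use similar replication for estimation.

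Theorem 1 of Müller et al. (2004) asserts convergence to the uniform distribution on the optimal states when $J_n\le\log(n+c)/\gamma$ and $\gamma\ge\log\{u_1/(u_0p_{\min})\}$. Here $u_0$ and $u_1$ bound the utility, the average log utility is confined to a finite grid, and $p_{\min}$ bounds the probability of each grid point from below. Without rounding the state space is infinite, even when $u$ takes only two values.

For fixed $J$ the algorithm is a pseudo-marginal sampler (Andrieu and Roberts, 2009). Andrieu and Vihola (2015) and Andrieu et al. (2022) bound the convergence rates of such samplers. Lecchini-Visintini et al. (2010) give finite-time optimization guarantees for fixed $J$, with explicit iteration counts for independent proposals.

When the objective can be evaluated exactly, Hajek (1988) shows that annealing with temperatures $T_n$ succeeds if and only if $\sum_n e^{-\Delta/T_n}=\infty$, where $\Delta$ is the greatest depth of a nonglobal optimum. Gelfand and Mitter (1989), Gutjahr and Pflug (1996) and Bouttier and Gavra (2019) give sufficient conditions for noisy evaluations whose error is small relative to the temperature. The present algorithm lies outside that regime, since its temperature is $1/J$ and its noise is of order $J^{-1/2}$. We show that the noise changes both the barriers and the form of the criterion.

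Section 2 defines the barriers. Section 3 states the criterion, Section 4 works out three examples, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2 AUGMENTED MODEL AND BARRIERS

Let $E_d$ denote expectation under design $d$, and let $g(d'\mid d)$ be the proposal distribution. We make two assumptions throughout.

* The design space $\mathcal D$ is finite, $0<u_0\le u\le u_1<\infty$, and $u$ is not almost surely constant under any design.
* The proposal is symmetric and irreducible. We write $d\sim d'$ if $g(d'\mid d)>0$, allowing $d=d'$.

Let $[a_d,b_d]$ be the smallest closed interval carrying $\log u$ under $d$. The state space is $S=\{(d,v):a_d\le v\le b_d\}$. Let $p_J(\cdot\mid d)$ be the law of the average of $J$ independent copies of $\log u$, and put

$$\omega_J(d,\mathrm dv)=e^{Jv}p_J(\mathrm dv\mid d),\qquad h_J=\omega_J/\omega_J(S).\tag{1}$$

The measure $\omega_J$ gives mass $U(d)^J$ to design $d$. Under $h_J(\cdot\mid d)$, the variable $v$ is an average of $J$ independent terms with mean $\mu_d=E_d(u\log u)/U(d)$. Thus $h_J$ converges weakly to the uniform distribution $\pi^*$ on $\{(d,\mu_d):d\in\mathcal D^*\}$, where $\mathcal D^*$ is the set of optimal designs. With $m_d=E_d\log u$ we have $a_d<m_d<\log U(d)<\mu_d<b_d$.

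Define

$$I_d(v)=\sup_{s\in\mathbb R}\{sv-\log E_du^s\},\qquad K_d(v)=\max_{0\le s\le1}\{sv-\log E_du^s\}.\tag{2}$$

The energy of a state is $H(d,v)=I_d(v)-v$. Its minimum over $v$ is $H_d=-\log U(d)$, attained at $\mu_d$. When the current value is $v$, a proposal of $d'$ is accepted with probability roughly $e^{-JK_{d'}(v)}$. Accordingly we set

$$k_d(v)=\min_{d'\sim d}K_{d'}(v),\qquad \Gamma_0=\max_d k_d(b_d).$$

Let $\beta=1/2$ if there is a $d$ with $k_d(b_d)=\Gamma_0$ such that every neighbor $d'$ attaining this minimum has $\mu_{d'}>b_d$. Otherwise let $\beta=0$.

The chain leaves a design with the same value $v$ with which it arrived. Barriers therefore belong to pairs of consecutive moves. Form a finite network whose vertices are the designs $d$ and the *moves* $\{d,d'\}$, $d\sim d'$. Its links and their heights are

$$\begin{aligned}
d\ \text{to}\ \{d,d'\}:&\quad H_d+K_{d'}(\mu_d),\\
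\{d,d'\}\ \text{to}\ \{d,d''\}:&\quad \min_v\,[H(d,v)+\max\{K_{d'}(v),K_{d''}(v)\}].
\end{aligned}\tag{3}$$

The height of a path is that of its highest link. Let $\Phi(\alpha,\alpha')$ be the least height of a path between distinct vertices $\alpha$ and $\alpha'$.

A *tie set* is a nonempty set $B$ of designs, possibly a singleton, on which $U$ takes a single value $U_B$. Put $H_B=-\log U_B$ and

$$B^+=\{d\notin B:U(d)\ge U_B\},\qquad \Gamma(B)=\min_{d\in B,\ d'\in B^+}\Phi(d,d')-H_B.$$

The set $B^+$ is empty only when $B=\mathcal D^*$, and then $\Gamma(B)=\infty$.

## 3 CONVERGENCE OF THE INHOMOGENEOUS CHAIN

A *schedule* is a nondecreasing sequence of positive integers $J_n\to\infty$. We study the following chain of Müller et al. (2004).

**Algorithm 1.** At iteration $n$, let the state be $(d,v)$ and let $J=J_n$.

1. Draw $d'$ from $g(\cdot\mid d)$.
2. Draw $v'$ from $p_J(\cdot\mid d')$ by simulating $J$ experiments.
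3. Move to $(d',v')$ with probability $\min\{1,e^{J(v'-v)}\}$. Otherwise remain at $(d,v)$.

The value $v$ is kept when $J$ increases. We say that the algorithm *converges* if $(d_n,v_n)$ tends to $\pi^*$ in distribution for every starting time and every starting state in $S$.

Let $N_J=\#\{n:J_n=J\}$ be the length of *stage* $J$. A schedule is *regular* if $N_J\ge1$ eventually and $J^{-1}\log N_J$ has a limit in $[0,\infty]$.

For fixed $J$ the transition kernel $P_J$ is reversible with respect to $\omega_J$, with Dirichlet form

$$\mathcal E_J(f)=\tfrac12\iint\{f(x)-f(z)\}^2\,\omega_J(\mathrm dx)P_J(x,\mathrm dz).\tag{4}$$

Let $G_J(B)=\{(d,v):d\in B,\ |v-\mu_d|\le J^{-1/4}\}$. The normalized capacity of a tie set is

$$\lambda_J(B)=U_B^{-J}\inf\{\mathcal E_J(f):0\le f\le1,\ f=1\text{ on }G_J(B),\ f=0\text{ on }G_J(B^+)\}.\tag{5}$$

**Theorem 1** *Under the assumptions of Section 2, suppose that the values $U(d)$ are distinct or that the schedule is regular. Then Algorithm 1 converges if and only if*

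$$\sum_n J_n^{-\beta}e^{-\Gamma_0J_n}=\infty\tag{6}$$

*and*

$$\sum_n\lambda_{J_n}(B)=\infty\quad\text{for every tie set }B\ne\mathcal D^*.\tag{7}$$

*Condition (7) follows from (6) for the sets with $\Gamma(B)<\Gamma_0$. For the remaining sets there is a constant $C$ such that, for large $J$,*

$$J^{-C}e^{-J\Gamma(B)}\le\lambda_J(B)\le CJe^{-J\Gamma(B)}.\tag{8}$$

Condition (6) lets the chain abandon an unusually favorable batch of experiments. Condition (7) lets it cross barriers between designs. Define $\Gamma$ as the largest of $\Gamma_0$ and the numbers $\Gamma(B)$, $B\ne\mathcal D^*$.

**Corollary 2** *Under the assumptions of Section 2:*

*(i) For $J_n=\lceil\gamma^{-1}\log(n+2)\rceil$, the algorithm converges if $\gamma>\Gamma$ and does not converge if $0<\gamma<\Gamma$.*

*(ii) If the optimal design is unique, it converges for every schedule with $\limsup J_n/\log n<1/\Gamma$.*

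*(iii) $\Gamma<\log(u_1/u_0)$.*

Both results are proved in the Appendix. By (iii), the choice $\gamma=\log(u_1/u_0)$ in (i) works for every symmetric irreducible proposal, whatever the diameter of its graph.

## 4 LOCAL PROPOSALS AND OTHER EXAMPLES

### 4.1 Proposals With Full Support

Suppose that $g>0$ everywhere and $b_d=\log u_1$ for all $d$. With $U^*=\max U$ we have $\Gamma_0=\log(u_1/U^*)$ and $\beta=0$.

Given a tie set $B\ne\mathcal D^*$, take $d\in B$ and $d^*\in\mathcal D^*\setminus B$. Since $K_{d'}(v)<\log u_1+H_{d'}$ for $v<\log u_1$, both links of the path $d,\{d,d^*\},d^*$ are lower than $H_d+\Gamma_0$. Thus $\Gamma(B)<\Gamma_0$, and the criterion reduces to $\sum_n(U^*/u_1)^{J_n}=\infty$.

### 4.2 A Barrier Raised by Noise

Let $\mathcal D=\{1,2,3,4\}$. Propose a step left or right with probability $1/2$ each, replacing a step off either end by a proposal of the current design. Under designs 1 and 4 the utility lies in $[4,5]$, and $U(1)<U(4)$. Under designs 2 and 3 it has one common law on $[1,2]$. Put $\vartheta=(E_2\sqrt u)^2<U(2)$. We show that a regular schedule gives convergence if and only if

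$$\sum_n J_n^{-1/2}\{\vartheta/U(1)\}^{J_n}=\infty.$$

Here $\Gamma_0\le\log(5/4)$, so this condition implies (6). The path $2,\{1,2\},\{1,1\},1$ has height at most $H_2$, as is seen by taking $v=m_1$ in its middle link. The same holds between designs 3 and 4. Hence only $B=\{1\}$ matters.

Let $c_J=E\min(e^{JV},e^{JV'})$, with $V,V'$ independent from $p_J(\cdot\mid2)$. Tilting both variables by the exponent $1/2$ gives $c_J=\vartheta^JEe^{-|Z|/2}$, where $Z$ is a sum of $J$ independent, identically distributed, bounded, centered terms. The Berry–Esseen theorem gives $c_J\asymp J^{-1/2}\vartheta^J$. The indicator of designs 1 and 2 is admissible in (5) and has Dirichlet form $c_J/2$.

Conversely, let $f$ be admissible with $\mathcal E_J(f)\le c_J$. Let $F$ and $F'$ be the means of $f$ under $p_J(\cdot\mid1)$ and $p_J(\cdot\mid4)$. Moves from 2 to 1 are always accepted, so

$$\int\{f(2,v)-F\}^2\omega_J(2,\mathrm dv)\le2\mathcal E_J(f).$$

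Together with (15) in the Appendix, this gives $(F-1)^2\le J^CU(2)^{-J}c_J\to0$. Likewise $F'\to0$. Split $F-F'$ at $f(2,V)$ and $f(3,V')$, and integrate with weight $\min(e^{JV},e^{JV'})$. The result is $c_J(F-F')^2\le18\,\mathcal E_J(f)$. Hence $\lambda_J(\{1\})\asymp c_J/U(1)^J$, as required.

Thus $\Gamma=\log\{U(1)/\vartheta\}$ exceeds the noise-free depth $\log\{U(1)/U(2)\}$. Stage lengths $\lceil e^{\Gamma J}\rceil$ give convergence, while $\lceil J^{-3/4}e^{\Gamma J}\rceil$ do not. No condition of the form $\sum_ne^{-\Delta J_n}=\infty$ separates these two schedules.

### 4.3 Ties and Irregular Schedules

Take two designs with $U(1)=U(2)$ and $\mu_1<\mu_2$, and let $g\equiv1/2$. For large $J$, the central limit theorem gives a $w\in(\mu_1,\mu_2)$ with $h_J(v\le w)>0.7$.

Start from $h_J$ and run $t$ iterations at a much larger value $J'$. By (10) in the Appendix, we can choose $t$ so that, as $J'\to\infty$, a chain at value $w$ accepts within $t$ iterations with probability tending to one, and a chain at $(w+\mu_2)/2$ does so with probability tending to zero.

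Drive all chains with the same proposals and uniform variables. Those starting with $v\le w$ coalesce at the first proposal that would be accepted from $w$. With high probability they therefore agree at time $t$ with a chain started from $h_{J'}(\cdot\mid1)$. By reversibility, the latter is at design 2 with the same probability that a chain started from $h_{J'}(\cdot\mid2)$ is at design 1. This probability tends to zero. Hence design 1 has probability above $0.69$ at time $t$ when $J'$ is large.

Repeat this construction, holding each value of $J$ long enough to approach equilibrium. The stages may be as long as we please. The resulting schedule can satisfy $J_n\le\log(n+c)/\gamma$ for any given $\gamma$, yet $\limsup\Pr(d_n=1)>2/3$. The uniform limit therefore requires more than a logarithmic bound when the chain is not rounded.

## 5 DISCUSSION

Theorem 1 replaces a sufficient cooling rate by an exact criterion. It needs no grid and no smoothness of the utility distribution, and it covers local proposals such as those used in network design.

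The result has limits. We have no criterion for irregular schedules in the presence of ties. The capacities are explicit only up to polynomial factors in general, so a schedule at the critical rate may need a further calculation like that of Section 4.2. Finally, as in the original theorem, convergence concerns the pair $(d,v)$ from all starting states. The design alone, from a typical start, may converge under faster schedules.

## APPENDIX: PROOF OF THEOREM 1

The proof has three parts. For fixed $J$, we show that the chain soon reaches a local equilibrium on one of finitely many classes of designs. We then show that a run of short stages cannot dislodge it from a class consisting of a single design. Finally, we observe the chain at the ends of long stages and reduce the problem to a product of finite matrices.

The path estimates adapt the method of Holley and Stroock (1988), and the use of capacities follows Bovier et al. (2002). The matrix argument uses the infinite flow idea of Touri and Nedić (2011) and the sorting device of Hendrickx and Tsitsiklis (2013).

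Throughout, $J$ is large and is omitted as a subscript when fixed. Positive constants $c,C$ may change from line to line, and depend only on the problem and on the numbers $\eta,\epsilon$ chosen below. *Exponentially small* means $O(e^{-cJ})$, and *negligible* means $O(e^{-cJ^{1/4}})$. For measures, $\approx$ denotes an exponentially small distance in total variation. We write $h_B=h_J(\cdot\mid d\in B)$ and $h_d=h_{\{d\}}$.

Let $X_t$ be the state, $\tau$ the time of the first acceptance, and $q(x,\cdot)$ the kernel of accepted moves. Its total mass is

$$\rho(d,v)=\sum_{d'}g(d'\mid d)\,r^{d'}(v),\qquad r^{d}(v)=\int\min\{1,e^{J(w-v)}\}\,p_J(\mathrm dw\mid d).$$

Both functions are nonincreasing in $v$. Starting from $x$, the state $X_\tau$ is independent of $\tau$ and has law $\bar q_x=q(x,\cdot)/\rho(x)$.

Let $v^{[d]}$ be the point of $[m_d,\mu_d]$ nearest to $v$. Then $K_d(v)=I_d(v^{[d]})+(v-v^{[d]})_+$. This function is convex, has slope in $[0,1]$, and vanishes exactly for $v\le m_d$. Put $\kappa=\max_dk_d(\mu_d)$, and let $e_d$ be a move $\{d,d'\}$ with $K_{d'}(\mu_d)=k_d(\mu_d)$.

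Call $d$ *deep* if $\Phi(d,d')>H_d+\kappa$ for every $d'$ with $U(d')>U(d)$. Optimal designs are deep. The *class* of a deep design $d$ consists of $d$ and the designs $d'$ with $H_{d'}=H_d$ and $\Phi(d,d')\le H_d+\kappa$. Concatenating paths shows that the classes partition the deep designs. It also shows that a tie set is a union of classes exactly when $\Gamma(B)>\kappa$.

Every deep design has $k_d(\mu_d)>0$. Indeed, if $K_{d'}(\mu_d)=0$ for a neighbor $d'$, then $H_{d'}<-m_{d'}\le-\mu_d<H_d$. Evaluating the middle link at $(d',m_{d'})$ shows that the path $d,\{d,d'\},e_{d'},d'$ has height at most $H_d+\kappa$, so $d$ is not deep. (Repeated vertices in a path are ignored.) It follows that $\kappa>0$. Since $k_d$ is strictly increasing where it is positive, $\kappa<\Gamma_0$.

Choose $\eta>0$ so small that:

* $\Gamma_0$, and each $\Gamma(B)$ that exceeds $\kappa$, exceed $\kappa+10\eta$;
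* distinct values of $H_d$ differ by more than $2\eta$, as do distinct values of $\mu_d$;
* $[\mu_d-2\eta,\mu_d+2\eta]\subset(m_d,b_d)$ for all $d$, and $k_d(\mu_d)>2\eta$ for deep $d$.

By convexity of the functions $K_{d'}$, the slope of $k_d$ on $|v-\mu_d|\le\eta$ is then bounded away from zero for deep $d$.

Put $A_B(\delta)=\{(d,v):d\in B,\ H(d,v)\le H_d+\delta\}$. Fix $0<\epsilon\le\eta/4$ so small that $|v-\mu_d|\le\eta$ on each $A_d(4\epsilon)$. Let $A$ be the union of the sets $A_d(\epsilon)$ over deep $d$. Let $L_d=A_d(\epsilon)\cup\{(d,v):v\le\mu_d\}$ and $L=\bigcup_dL_d$. Finally, put $t_J=\lceil e^{J(\kappa+3\eta)}\rceil$, and call a stage *long* if $N_J\ge3t_J$ and *short* otherwise.

We begin with estimates of the type introduced by Bahadur and Ranga Rao (1960).

**Lemma 3** *There is a constant $M$ such that, for $w\in[m_d,\mu_d+\eta]$ and all real $v$,*

$$p_J([w,w+M/J]\mid d)\ge cJ^{-1/2}e^{-JI_d(w)},\tag{9}$$

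$$cJ^{-1/2}\le e^{JK_d(v)}r^d(v)\le1.\tag{10}$$

*The middle term of (10) is of order $1$ uniformly for $v\ge\mu_d$, and of order $J^{-1/2}$ uniformly on compact subsets of $(m_d,\mu_d)$. If $D\subset S$ is Borel and $\phi$ is 1-Lipschitz in $v$, then*

$$\int_De^{-J\phi}\,\mathrm d\omega\le CJe^{-J\inf_D(H+\phi)}.\tag{11}$$

*If $x=(d,w)$ with $w$ as above, and $\mathcal F$ is an event determined by $\tau$ and the path from time $\tau$ on, then*

$$\Pr\nolimits_x(\mathcal F)\le C\sqrt J\,e^{JH(x)}\int_{[w,w+M/J]}\Pr\nolimits_{(d,v)}(\mathcal F)\,\omega(d,\mathrm dv).\tag{12}$$

*In particular, for all $t$ and all $\delta>0$,*

$$\Pr\nolimits_x(\tau\le t,\ X_t\in\cdot)\le C\sqrt J\,e^{JH(x)}\omega,\qquad \Pr\nolimits_x\{H(X_t)\ge H(x)+\delta\}\le J^Ce^{-J\delta}.\tag{13}$$

*Proof.* Let $V\sim p_J(\cdot\mid d)$. Tilt each summand by the exponent $s=I_d'(w)$, so that $Z=J(V-w)$ is centered. By the Berry–Esseen theorem, $[0,M]$ has tilted probability at least $cJ^{-1/2}$ for $Z$ when $M$ is large, and each unit interval has probability at most $CJ^{-1/2}$. The first fact gives (9).

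The lower bound in (10) follows from (9) at $v^{[d]}$. The upper bound follows from $\min(1,e^z)\le e^{sz}$ for $0\le s\le1$. For $m_d<v<\mu_d$ the middle term equals the tilted mean of $\min\{e^{-sZ},e^{(1-s)Z}\}$, with $w=v$. Summing over unit intervals gives the order $J^{-1/2}$. For $v\ge\mu_d$ it is at least $h_d(V\le\mu_d)\ge c$.

Chernoff's bound gives $\Pr\{I_d(V)\ge t\}\le2e^{-Jt}$. Splitting $D$ into $O(J)$ pieces of width $1/J$ yields (11).

The law of $(\tau,X_\tau)$ is $\{1-\rho(x)\}^{j-1}q(x,\mathrm dz)$. For $x'=(d,v)$ with $w\le v\le w+M/J$, we have $q(x',\cdot)\le q(x,\cdot)\le e^Mq(x',\cdot)$. Hence $\Pr_x(\mathcal F)\le e^M\Pr_{x'}(\mathcal F)$. Integrating over $v$ and using (9) gives (12). Invariance of $\omega$ and (11) give (13). ■

The next lemma connects the chain with the network. For bounded $f$, let $f_d$ be the $\omega$-mean of $f$ on $\{d\}\times[\mu_d-J^{-1/4},\mu_d]$. This set has mass at least $U(d)^J/3$.

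**Lemma 4** *For each bounded $f$ there are numbers $f_e$, one for each move, such that for either orientation of $e=\{d,d'\}$,*

$$\int r^{d'}(v)\{f(d,v)-f_e\}^2\,\omega(d,\mathrm dv)\le J^C\mathcal E(f).\tag{14}$$

*Moreover, for distinct vertices $\alpha,\alpha'$ and all designs $d$,*

$$(f_\alpha-f_{\alpha'})^2\le J^Ce^{J\Phi(\alpha,\alpha')}\mathcal E(f),\tag{15}$$

$$\int_{L_d}(f-f_d)^2\,\mathrm d\omega\le J^Ce^{J(\kappa+\eta)}\mathcal E(f).\tag{16}$$

*Proof.* Let $F_d(v)$ be the $p_J(\cdot\mid d)$-mean of $f(d,\cdot)$ on $[v,v+M/J]$. The function

$$\varphi(v,w)=I_d(v)+I_{d'}(w)-\min(v,w)$$

is convex and Lipschitz on the box $[m_d,\mu_d]\times[m_{d'},\mu_{d'}]$. On that box, (9) and Jensen's inequality give

$$\{F_d(v)-F_{d'}(w)\}^2\le CJe^{J\varphi(v,w)}\mathcal E(f).$$

Let $(v_0,w_0)$ minimize $\varphi$ on the box, and set $f_e=F_d(v_0)$. Divide the segment from $(v,w)$ to $(v_0,w_0)$ into $J$ equal parts, and traverse each part by changing one coordinate at a time. Along this staircase $\varphi\le\varphi(v,w)+C/J$. Adding the differences gives

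$$\{F_d(v)-f_e\}^2+\{F_{d'}(w)-f_e\}^2\le CJ^3e^{J\varphi(v,w)}\mathcal E(f).$$

Now let $v\in[a_d,b_d]$ be arbitrary, and put $w=v^{[d']}$. By (9) and (10), $q((d,v),\cdot)$ dominates $cJ^{-1/2}r^{d'}(v)$ times the distribution defining $F_{d'}(w)$. Therefore

$$\int r^{d'}(v)\{f(d,v)-F_{d'}(w)\}^2\omega(d,\mathrm dv)\le C\sqrt J\,\mathcal E(f).$$

The function $\varphi(\cdot,w)$ is nonincreasing below $m_d$ and nondecreasing above $\mu_d$. So $\varphi(v^{[d]},w)\le\varphi(v,w)=H(d,v)+K_{d'}(v)$, and $\varphi(v^{[d]},w)$ is also bounded. The staircase bound at $(v^{[d]},w)$ gives

$$\int r^{d'}(v)\{F_{d'}(w)-f_e\}^2\omega(d,\mathrm dv)\le CJ^3\mathcal E(f)\int e^{J\min\{I_d(v),C\}}p_J(\mathrm dv\mid d).$$

The last integral is $O(J)$ by Chernoff's bound. This proves (14), and the other orientation is symmetric.

It suffices to prove (15) for a single link. For a link between a design and a move, restrict (14) to the set defining $f_d$ and use (10). For a link between two moves, the minimum in (3) is attained at some $v\in[m_d,\mu_d]$, because the slopes of the functions $K$ lie in $[0,1]$. Restrict the two instances of (14) to $[v,v+M/J]$ and use (9) and (10).

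Finally, for $e_d=\{d,d'\}$ we have $K_{d'}\le\kappa+\eta$ on $L_d$. Thus (16) follows from (14) for $e_d$ and (15) for the link from $d$ to $e_d$. ■

**Lemma 5** *Let $B$ be a tie set with $\Gamma(B)>\kappa$. There is a set $W\subset S$ with $\mathcal E(1_W)\le CJe^{-J\{H_B+\Gamma(B)\}}$ that has the following property. A state $(d,v)$ with $v\le\mu_d+\eta$ and $H(d,v)\le H_B+\eta$ belongs to $W$ if and only if $d\in B$.*

*Proof.* For $B=\mathcal D^*$ take $W=S$. Otherwise put $a=H_B+\Gamma(B)$. Let $\mathcal W$ consist of $B$ and the vertices reachable from it by links lower than $a$. Assign to each state $(d,v)$ a preferred move $\{d,d'\}$ minimizing $K_{d'}(v)$, breaking ties in a fixed order. Let $W$ be the set of states whose preferred move is in $\mathcal W$.

Consider a transition between $W$ and $W^c$ along a move $e$. At one endpoint $(d,v)$, the preferred move and $e=\{d,d'\}$ lie on different sides of $\mathcal W$. Their link has height at least $a$, so $H(d,v)+K_{d'}(v)\ge a$. Reversibility, (10) and (11) now give the bound on $\mathcal E(1_W)$.

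For a state as in the statement, the path from its preferred move through $e_d$ to $d$ has height at most $H(d,v)+\kappa+\eta<a$. So the state is in $W$ exactly when $d\in\mathcal W$. Also $H_d\le H_B+\eta$ forces $d\in B\cup B^+$, and $\mathcal W$ does not meet $B^+$. ■

By (15), the lower bound in (8) holds for every tie set $B\ne\mathcal D^*$. When $\Gamma(B)>\kappa$, the function $1_W$ is admissible in (5), which gives the upper bound. This proves the last two assertions of Theorem 1.

We will twice use the following consequence of the spectral theorem. For even $n\ge2$,

$$\mathcal E\{\tfrac12P^n(I+P)\psi\}\le n^{-1}\langle\psi,(I-P^n)\psi\rangle_\omega.\tag{17}$$

It holds because $(1-\xi)(1+\xi)^2\xi^{2n}/4\le(1-\xi^2)\xi^{2n}/2\le(1-\xi^n)/n$ on $[-1,1]$.

**Lemma 6** *Let $\mathcal C$ be a class. The following hold uniformly over $z\in S$, $x\in A_{\mathcal C}(3\epsilon)$ and the indicated times.*

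*(a) For $t\ge0$, $\bar q_zP^t(L^c)$ is exponentially small.*

*(b) For $t\le3t_J$, $\Pr_x\{X_t\notin A_{\mathcal C}(4\epsilon)\}$ is exponentially small.*

*(c) For $t_J\le t\le3t_J$, $P^t(x,\cdot)\approx h_{\mathcal C}$.*

*(d) For $t\ge2t_J$, $\bar q_zP^t$ is exponentially close to a mixture of the laws $h_{\mathcal C'}$ over classes $\mathcal C'$.*

*Proof.* (a) Fix $d$ and consider the first accepted move into $\{d\}\times[\mu_d,b_d]$. Given its time and the past, the landing point has an $\omega$-density on that set which is nonincreasing in $v$. By (11) it lies in $A_d(\epsilon/2)$, except with exponentially small probability. From there, (13) makes the probability of $H(X_t)>H_d+\epsilon$ exponentially small at any given later time. Sum over $d$.

(b) Take $W$ from Lemma 5 for $B=\mathcal C$. It contains $A_{\mathcal C}(4\epsilon)$. The stationary flow out of $W$ is $\mathcal E(1_W)$ per iteration, so (12) gives

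$$\Pr\nolimits_x(X_t\notin W)\le C\sqrt J\,e^{JH(x)}\,t\,\mathcal E(1_W)\le J^Ce^{J(3\epsilon-7\eta)}.$$

Outside a further exponentially small event, $H(X_t)\le H_{\mathcal C}+4\epsilon$ by (13), and $X_t\in L\cup\{x\}$ by (a). Lemma 5 then places the design in $\mathcal C$.

(c) Put $n=2\lceil t_J/4\rceil$, and let $\psi$ be the $\omega$-density of $\Pr_x(\tau\le t-n,\ X_{t-n}\in\cdot)$. By (10),

$$cJ^{-1/2}e^{-J(\kappa+\eta)}\le\rho(x)\le e^{-J\eta}.$$

The first bound shows that the mass missing from $\psi$ is exponentially small. The second gives $P^t(x,\cdot)\approx P^{t+1}(x,\cdot)$. Hence $f\omega\approx P^t(x,\cdot)$ for $f=\frac12P^n(I+P)\psi$.

By (13) and (17), $\mathcal E(f)\le\|\psi\|_\infty/n\le J^Ce^{J(H_{\mathcal C}+3\epsilon)}/t_J$. Fix $d\in\mathcal C$ and let $L_{\mathcal C}=\bigcup_{d'\in\mathcal C}L_{d'}$. From (15), (16) and the Cauchy–Schwarz inequality,

$$\Big(\int_{L_{\mathcal C}}|f-f_d|\,\mathrm d\omega\Big)^2\le J^Ce^{J(\kappa+\eta-H_{\mathcal C})}\mathcal E(f)\le J^Ce^{J(3\epsilon-2\eta)}.$$

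Both $f\omega$ and $h_{\mathcal C}$ have exponentially small mass outside $L_{\mathcal C}$, by (a), (b) and (11). This proves (c).

(d) Each design $d$ that is not deep is joined to a better design at height at most $H_d+\kappa$. By iteration it is joined to a deep design at that height. Thus, if $f$ vanishes on $A$, (15) and (16) give

$$\theta\int_Lf^2\,\mathrm d\omega\le\mathcal E(f),\qquad\theta=e^{-J(\kappa+2\eta)}.$$

Put $\chi=1-\theta1_L$. For such $f$ we have $|\langle f,Pf\rangle|\le\langle|f|,P|f|\rangle\le\int\chi f^2\,\mathrm d\omega$. So the self-adjoint operator $\chi^{-1/2}P\chi^{-1/2}$, restricted to $A^c$, has norm at most one.

Start the chain from $\bar q_zP^{t-2t_J}$, whose $\omega$-density is at most $e^{CJ}$. The norm bound yields

$$E\Big[\prod_{i=0}^{t_J}\chi(X_i)^{-1};\ X_0,\dots,X_{t_J}\notin A\Big]\le e^{CJ}.$$

Hence the probability of avoiding $A$ while spending at least half of these times in $L$ is at most $\exp(CJ-e^{J\eta}/2)$. Spending half of them outside $L$ has exponentially small probability, by (a) and Markov's inequality. So, except with exponentially small probability, the chain hits $A$ with between $t_J$ and $2t_J$ iterations remaining. Apply (c) at the hitting time. ■

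Short stages need a separate argument, because the small increases in energy permitted by (13) could accumulate over many stages. We use the mechanism behind aging in trap models (Bouchaud, 1992). Before $v$ can drift far downward, the chain has many chances to enter a state that it has no time to leave.

**Lemma 7** *Let $\{d\}$ be a class. Start in $A_d(\epsilon)$ and run any number of consecutive short stages, all with $J\ge J_0$. The chain ends in $A_d(3\epsilon)$, except with a probability negligible in $J_0$.*

*Proof.* Let $w_4<w_3<w_1$ be the left endpoints of $A_d(4\epsilon)$, $A_d(3\epsilon)$ and $A_d(\epsilon)$, and write $\mathcal V(y)=\{d\}\times[y,b_d]$.

*Step 1: an occupation bound.* Consider a time interval on which $J\le J_n\le2J$. For $y\in[w_4,w_1]$, let $\sigma$ be the first time in $\mathcal V(y)$. We claim that, from any starting state and summing over this interval,

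$$E\sum_{n<\sigma}\rho_{J_n}(d,y)\,1\{X_n\in A_d(4\epsilon)\}\le C_1,\tag{18}$$

where $C_1$ does not depend on $y$, $J$ or the interval.

Each neighbor $d'$ of $d$ either has $\mu_{d'}<w_4$, or has $[w_4,w_1]\subset(m_{d'},\mu_{d'})$. Let $d^\circ$ be a neighbor minimizing $K_{d'}(y)$. For neighbors of the second kind, Lemma 3 gives $r^{d'}(y)\le Cr^{d^\circ}(y)$. It therefore suffices to prove (18) with $\rho(d,y)$ replaced by $r^{d'}(y)$, where $d'$ is either of the first kind, or is $d^\circ$ and of the second kind.

For the first kind, Lemma 3 gives $r^{d'}(y)\le Ce^{-J_n(y-v)}\rho(d,v)$ when $w_4\le v<y$. The expected sum of the acceptance probabilities over one sojourn is at most one. So the initial sojourn contributes at most $C$, and a sojourn at $(d,v)$ entered at iteration $n$ contributes at most $Ce^{-J_n(y-v)}$. Acceptance is monotone in the proposed value, and $r^d(y)\le Cp_{J_n}([y,b_d]\mid d)$ by Lemma 3. Hence, for every state $z$,

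$$\int_{v<y}e^{-J_n(y-v)}q(z,(d,\mathrm dv))\le Cq(z,\mathcal V(y)).$$

The claim follows because $E\sum_{n<\sigma}q(X_n,\mathcal V(y))\le1$.

For the second kind, (9) bounds the sum by $C$ times the expected number of accepted moves into $\mathcal Y=\{d^\circ\}\times[y,y+M/J]$ up to time $\sigma$. If $d^\circ=d$, this number is at most one.

If $d^\circ\ne d$, every neighbor $d''\ne d$ of $d^\circ$ satisfies $K_{d''}(y)>K_d(y)+\eta$. Suppose otherwise, and put $w=y^{[d'']}$. Then

$$H(d'',w)+(w-y)_+=K_{d''}(y)-y\le H(d,y)+\eta\le H_d+2\eta,$$

so $d''\in\{d\}^+$. Consider the path $d,e_d,\{d,d^\circ\},\{d^\circ,d''\},e_{d''},d''$. Evaluating its three middle links at $(d,y)$, $(d^\circ,y)$ and $(d'',w)$ bounds its height by $H_d+\kappa+2\eta$. This contradicts $\Gamma(\{d\})>\kappa+10\eta$.

Consequently $\rho(z)\le Cr^d(y)\le Cq(z,\mathcal V(y))$ for $z\in\mathcal Y$. Each completed sojourn in $\mathcal Y$ thus ends in $\mathcal V(y)$ with conditional probability at least $c$. The expected number of such sojourns is bounded, which proves (18).

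*Step 2: the decrease while $J$ doubles.* Let $\zeta$ be the first end of a stage at which the chain is outside $A_d(3\epsilon)$. By Lemma 6(b), $\Pr\{n\le\zeta,\ X_n\notin A_d(4\epsilon)\}$ is exponentially small for each $n$. Suppose that $J\le J_n\le2J$ for $n_0\le n<n_1$, and let $w\in[w_3,w_1]$. We claim that the event

$$X_{n_0}\in\mathcal V(w),\qquad\zeta\ge n_1,\qquad X_{n_1}\notin\mathcal V(w-J^{-1/2})$$

has negligible probability.

Put $y_j=w-jJ^{-3/4}$ for $0\le j\le J^{1/4}$, and $R_n(y)=\sum_{n\le i<n_1}\rho_{J_i}(d,y)$. By (10) and the slope of $k_d$,

$$R_n(y_j)\le e^{-cJ^{1/4}}R_n(y_{j+1}).$$

Let $R=2C_1+2$, and let $s_j$ be the first $n\ge n_0$ with $R_n(y_j)\le2R$. Then $R_{s_{j+1}}(y_j)$ is negligible. A chain in $\mathcal V(y_j)$ at time $s_{j+1}$ therefore stays put until $n_1$, except with negligible probability. This proves the claim if $s_1=n_0$.

Otherwise, for $j\ge1$ the sum of $\rho_{J_n}(d,y_j)$ over the window $s_j\le n<s_{j+1}$ lies in $[R,2R]$. Let $\mathcal G$ be any event determined by time $s_j$, and let $\sigma$ be the first visit to $\mathcal V(y_j)$ from that time on. By (18),

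$$R\Pr(\mathcal G,\ \sigma>s_{j+1},\ \zeta\ge s_{j+1})\le C_1\Pr(\mathcal G)+O(e^{-cJ}).$$

After a visit to $\mathcal V(y_j)$, the chain accepts nothing for the rest of the window with probability at least $e^{-4R}$. Call the window successful if $\zeta<s_{j+1}$ or $X_{s_{j+1}}\in\mathcal V(y_j)$. We have shown that

$$\Pr(\mathcal G,\ \text{success})\ge\tfrac14e^{-4R}\Pr(\mathcal G)-O(e^{-cJ}).$$

Take $\mathcal G$ to be the failure of all earlier windows. It follows that failure of all $\lfloor J^{1/4}\rfloor-1$ windows has negligible probability, which proves the claim.

*Step 3.* Apply Step 2 successively with $J=2^iJ_0$, $i\ge0$, to each of the at most $J+1$ stage ends in the corresponding range. The errors have a sum negligible in $J_0$, and the total decrease $\sum_i(2^iJ_0)^{-1/2}$ is less than $w_1-w_3$. This excludes $X_\zeta\notin\mathcal V(w_3)$. An exit to the right of $A_d(3\epsilon)$ requires an acceptance during the stage and a final state outside $L$. By Lemma 6(a), this has exponentially small probability in each stage. ■

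We now turn to the criterion. By Lemma 3, $\min_d\rho_J(d,b_d)\asymp J^{-\beta}e^{-\Gamma_0J}$, and one fixed design attains this order. If (6) fails, a chain started late at the corresponding state $(d,b_d)$ never moves, with positive probability. Since $b_d\ne\mu_d$, the algorithm does not converge.

Assume (6) from now on. Short stages contribute a finite amount to this series, so there are infinitely many long stages. For a regular schedule all late stages are long. Let $Y_i$ be the state at the end of the $i$th long stage. With $J$ and $N$ denoting its value and length, put $N'=2\lfloor N/2\rfloor$ and

$$Q_i(d,d')=h_dP^{N'}(\text{design}=d').$$

The matrix $U(d)^JQ_i(d,d')$ is symmetric and nonnegative definite. In particular, $Q_i(d,d')$ is exponentially small when $U(d')<U(d)$.

Let $d$ lie in a class $\mathcal C$, let $x\in A_{\mathcal C}(3\epsilon)$, and let $n\in\{N',N'+1\}$. By Lemma 6(c),

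$$P^n(x,\cdot)\approx h_{\mathcal C}P^{N-2t_J}\approx h_dP^n.\tag{19}$$

Since $\tau\le t_J$ except with exponentially small probability, Lemma 6(d) shows that these laws are exponentially close to a mixture of the $h_{\mathcal C'}$.

Under the hypotheses of Theorem 1, either all classes are singletons, so that Lemma 7 applies, or there are eventually no short stages. Therefore, for deep $d,d'$ and $x\in A_d(\epsilon)$,

$$\Pr\{Y_i\in A_{d'}(\epsilon)\mid Y_{i-1}=x\}=Q_i(d,d')+O(\delta_i),\qquad\Pr(Y_i\notin A\mid Y_{i-1}=x)=O(\delta_i),\tag{20}$$

where $\sum_i\delta_i<\infty$.

**Lemma 8** *Let $B\ne\mathcal D^*$ be a tie set with $\Gamma(B)>\kappa$, and put $\ell_i(B)=\sum_{d\in B}Q_i(d,B^c)$. Then $\sum_i\ell_i(B)$ and $\sum_n\lambda_{J_n}(B)$ converge or diverge together.*

*Proof.* By the upper bound in (8), short stages contribute a finite amount to the second series. It suffices to show that

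$$c\min\{1,N\lambda_J(B)\}\le\ell_i(B)\le2N\lambda_J(B)+O(e^{-c\sqrt J}).$$

For $f$ admissible in (5), the inequality $1-\xi^{N'}\le N(1-\xi)$ gives

$$\iint\{f(x)-f(z)\}^2\,\omega(\mathrm dx)P^{N'}(x,\mathrm dz)\le2N\mathcal E(f).$$

By Hoeffding's inequality and the mixture property of (19), both $h_d$ and $h_dP^{N'}$, for $d\in B$, give mass $O(e^{-c\sqrt J})$ to the complement of $G_J(\mathcal D)$. Transitions to worse designs have exponentially small probability. This proves the upper bound.

For the lower bound assume $\ell_i(B)\le1/4$, and put $f=\frac12P^{N'}(I+P)1_B$. By (17), $\mathcal E(f)\le U_B^J\ell_i(B)/N'$. For deep $d$, (19) gives $f=Q_i(d,B)+o(1)$ on $G_J(\{d\})$. This is at least $2/3$ if $d\in B$. By reversibility it is at most $1/3$ if $d\in B^+$.

If $d'\in B^+$ is not deep and $x\in G_J(\{d'\})$, then $H(x)\le H_B+O(J^{-1/2})$. By (12) and reversibility, for $n\in\{N',N'+1\}$,

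$$P^n1_B(x)\le e^{O(\sqrt J)}\sum_{d\in B}h_dP^n(\text{design}=d').$$

This tends to zero by the mixture property of (19). Thus $\min\{1,(3f-1)_+\}$ is admissible, and $\lambda_J(B)\le9\ell_i(B)/N'$. ■

**Necessity of (7).** Suppose that the series converges for some $B$. Then $\Gamma(B)\ge\Gamma_0>\kappa$, so $B$ is a union of classes and $\sum_i\ell_i(B)<\infty$. Start at $Y_{i_0}\in A_B(\epsilon)$. By (20), all later $Y_i$ lie in $A_B(\epsilon)$ with a probability that tends to one as $i_0\to\infty$. But $\pi^*$ gives the designs in $B$ mass less than one. So the algorithm does not converge.

**Sufficiency at the ends of long stages.** Assume (6) and (7). By Lemma 6(d), whatever the past, $Y_i\in A$ with probability at least $c\min\{1,NJ^{-\beta}e^{-\Gamma_0J}\}$. The conditional Borel–Cantelli lemma shows that this happens infinitely often, almost surely. We may therefore start at $Y_{i_0}\in A$ with $i_0$ arbitrarily large. Discard the paths on which some later $Y_i$ leaves $A$. By (20), their probability tends to zero as $i_0\to\infty$.

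For deep $d$, let $\alpha_i(d)$ be the probability that $Y_i\in A_d(\epsilon)$ and the path has not yet been discarded. Then $\alpha_i=\alpha_{i-1}Q_i$ up to summable errors. Let $D$ be the set of deep designs with one given expected utility. The flow into $D$ from better designs is summable. So is the flow from worse designs, since these have bounded total mass and together receive only a summable inflow.

Restricting to $D$, we thus have $\alpha_i=\alpha_{i-1}Q$ up to summable errors, where $Q$ is the $D\times D$ block of $Q_i$. This block is symmetric, substochastic and nonnegative definite. Hence, with $\alpha=\alpha_{i-1}$,

$$|\alpha|^2-|\alpha Q|^2\ge\alpha(I-Q)\alpha^\top\ge|\alpha-\alpha Q|^2.$$

The middle term is therefore summable, and $\alpha_i-\alpha_{i-1}\to0$. For each $k$, the sum of the $k$ largest entries of $\alpha_i$ is nonincreasing up to summable errors. So the sorted vector converges. The sequence $\alpha_i$ then has finitely many limit points and vanishing increments, and hence converges.

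Suppose that its limit is nonzero on $D$, and let $B\subset D$ be the set where the limit is largest. By the mixture property of (19), $B$ is a union of classes. For large $i$,

$$\alpha(I-Q)\alpha^\top=\tfrac12\sum_{d,d'\in D}Q(d,d')\{\alpha(d)-\alpha(d')\}^2+\sum_{d\in D}\{1-Q(d,D)\}\alpha(d)^2$$

is at least a fixed positive multiple of $\ell_i(B)$. Lemma 8 and (7) force $B=\mathcal D^*$. Thus the limit vanishes off $\mathcal D^*$ and is constant on it. Together with (19), this shows that the total variation distance between the law of $Y_i$ and the current $h_J$ tends to zero.

**Sufficiency at all times.** At the start of each stage the chain is now in $A_{\mathcal D^*}(3\epsilon)$ with probability tending to one, using Lemma 7 if there are short stages. By (13), $\Pr\{X_n\in A_{\mathcal D^*}(4\epsilon)\}\to1$. Since $\epsilon$ can be arbitrarily small, this completes the proof when the optimum is unique.

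With several optima the schedule is regular, and stage $J+1$ starts within $o(1)$ of $h_J$. It remains to show that the design stays asymptotically uniform during the stage. Draw $x=(d,v)$ from $h_{J+1}(\cdot\mid\mathcal D^*)$, and obtain $x'=(d,v')$ by omitting one term from the average. Then $x'\sim h_J(\cdot\mid\mathcal D^*)$ and $|v-v'|\le C/J$. For the kernel of stage $J+1$, the measures $q(x,\cdot)$ and $q(x',\cdot)$ are thus within a factor $C$ of each other.

Fix an optimal $d^*$, and let $f_t(z)$ be the probability of being at design $d^*$ after $t$ iterations from $z$. By stationarity it suffices to show that $\sup_tE|f_t(x)-f_t(x')|\to0$. We may assume $|v-\mu_d|\le\eta$. Fix constants $1<R<R'$ and distinguish three cases.

If $t\rho(x)<1/R'$, the probability that either chain moves is at most $C/R'$. So the difference is at most $C/R'$.

The event $1/R'\le t\rho(x)\le R'$ confines $v$ to an interval of length $O(J^{-1}\log J)$, by (10). By the Berry–Esseen theorem its probability tends to zero, uniformly in $t$.

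If $t\rho(x)>R'$, put $s=\lfloor Rt/R'\rfloor$. Markov's inequality gives $\Pr_{x'}\{\tau>R/\rho(x)\}\le C/R$. On the complementary event $\tau\le s$, and the law of $(\tau,X_\tau)$ from $x'$ is at most $Ce^{2R}$ times its law from $x$. Since $f_{t-j}(X_j)$ is a martingale,

$$|f_t(x')-f_t(x)|\le C/R+Ce^{2R}E_x|f_{t-\tau\wedge s}(X_{\tau\wedge s})-f_t(x)|.$$

Under $h_{J+1}$, the mean square of the last increment is at most

$$\|f_{t-s}\|^2-\|f_t\|^2\le\sup_{0\le\xi\le1}(\xi^{t-s}-\xi^t)\le s/t\le R/R'.$$

Letting $J\to\infty$, then $R'\to\infty$, and then $R\to\infty$ completes the proof of Theorem 1. ■

**Proof of Corollary 2.** (i) The schedule is regular, with $N_J\asymp e^{\gamma J}$. Apply Theorem 1.

(ii) There is a $\gamma>\Gamma$ such that $N_J\ge e^{\gamma J}$ infinitely often. We also have $\Phi(d,d^*)\le H_d+\Gamma$ for every $d\ne d^*$. To see this, let $B$ consist of $d$ and the equally good designs joined to it at height at most $H_d+\Gamma$. Since $\Gamma(B)\le\Gamma$, a strictly better design is joined to $d$ at that height, and we can iterate.

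The argument of Lemma 6(d) now applies with $A_{d^*}(\epsilon/2)$ in place of $A$ and $\theta=J^{-C}e^{-J\Gamma}$. In a stage with $N_J\ge e^{\gamma J}$, the chain therefore accepts during the first half and then hits this set, with probability tending to one. By (13) it ends the stage in $A_{d^*}(\epsilon)$. The class $\{d^*\}$ is a singleton, so Lemma 7 and (20) hold for it, and $1-Q_i(d^*,d^*)$ is summable. Hence $\Pr\{Y_i\in A_{d^*}(\epsilon)\}\to1$, and convergence at all times follows as above.

(iii) For $v\le\log u_1$ we have $K_d(v)\le(v-m_d)_+<\log(u_1/u_0)$. This bounds $\Gamma_0$. Join $B$ to $B^+$ by a path whose interior vertices are moves. Its two end links are lower than $H_B+\log(u_1/u_0)$ by the same bound. Taking $v=m_d$ in (3) shows that every other link is lower than $-\log u_0\le H_B+\log(u_1/u_0)$. ■
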